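# A Short Convergence Proof for Block-coordinate Descent on the Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the global convergence theorem of Qin, Scheinberg and Goldfarb for BCD-HYB, a Group Lasso algorithm that mixes exact block minimization with backtracking shrinkage steps. As in their analysis, the block model matrices are uniformly bounded and uniformly positive definite. The proof rests on one observation: an update computed at a point $x$ can be copied into any other point $w$, and this raises the objective by at most a constant times $\|w-x\|^2$. Copying a whole cycle of updates turns $w$ into the next iterate. Stationarity of cluster points under the cyclic rule follows without subgradients and without using that the steps tend to zero. The same inequality gives an $O(1/k)$ rate. We also correct a constant in the original statement.

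**Keywords** block coordinate descent · Group Lasso · global convergence · line-search · proximal point

## 1 Introduction

The Group Lasso [16] selects variables in prescribed groups by solving

$$\min_{x\in\mathbb R^m} F(x)=g(x)+h(x),\qquad g(x)=\frac12\|Ax-b\|^2,\qquad h(x)=\lambda\sum_{i=1}^J\|x_i\|. \tag{1}$$

Here $\lambda>0$, the norms are Euclidean, and $x_1,\dots,x_J$ are the segments of $x$. We write $A_i$ for the columns of $A\ne0$ in group $i$, and set $M_i=A_i^\top A_i$ and $L=\|A^\top A\|$.

Qin, Scheinberg and Goldfarb [10] introduced the algorithm BCD-HYB for (1). It minimizes exactly over small groups and takes a shrinkage step with line-search on large ones. Their main convergence result [10, Theorem 2] says that the objective decreases, that the steps tend to zero, and that every cluster point is stationary if the groups are visited cyclically. They deduce it from the general theory of Tseng and Yun [13].

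The difficulty is stationarity, because each group is updated at a different point. Two approaches are common. The first shows that the intermediate points of a cycle have a common limit along a subsequence, and passes to the limit in each subproblem [11][13]. The second extracts a subgradient from each subproblem, bounds the drift of the gradient during the rest of the cycle, and controls this drift by sufficient decrease [2][7][12]. Recent versions of the second approach appear in [6][9][15]; see also the lecture notes [5, Section 11.2].

We argue differently. Take any point $z$, and whenever the algorithm writes a new value into a segment, write the same value into $z$. Each overwrite raises $F$ by at most a quadratic term (Lemma 2), and after one cycle nothing of $z$ is left. For the cyclic rule, under the bounds on the model matrices used in [10], this gives

$$F(x^{(j+J)})\le F(z)+\frac{cJ}{2}\|z-x^{(j)}\|^2\qquad\text{for all } z, \tag{2}$$

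where $j$ counts sub-iterations and $c$ is a constant. Stationarity can be read off from (2). Nesterov's argument [8] also turns (2) into an $O(1/k)$ rate, an order already known for cyclic methods [7][12].

Comparisons between a cycle and a proximal step have precedents. Chambolle and Pock [3] use one for two blocks with quadratic coupling. The preprint [17] compares randomly permuted coordinate descent with the Moreau envelope, using envelopes restricted to the coordinates not yet visited. For fixed model matrices, a bound of type (2) can also be extracted from a subgradient expansion in Park's extension [9, (3.28)] of the Xu–Zikatanov identity [14]. Exchanging one coordinate at a time is the familiar hybrid, or Lindeberg, device. Our contribution is the overwriting lemma and the proof it gives. Its only input is the classical three-point inequality [1][4], which we prove below. For completeness we also derive the other theorem of [10], the rate of ISTA-MS, from that inequality.

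## 2 Block Coordinate Descent and Shrinkage Steps

The updates considered here have a common form. Let $V$ be a subspace of $\mathbb R^m$, let $H\succeq0$ act on $V$, and write $\|v\|_H^2=v^\top Hv$. At the current point $x$, define the model

$$Q(v)=\nabla g(x)^\top v+\frac12\|v\|_H^2+h(x+v)-h(x),\qquad v\in V .$$

A *step* moves from $x$ to $x+d$, where $d$ minimizes $Q$ over $V$ and satisfies

$$F(x+d)-F(x)\le\Delta:=Q(d). \tag{3}$$

Condition (3) is the line-search test of [10]. Since $g$ is quadratic, it is equivalent to $\|Ad\|^2\le\|d\|_H^2$. The number $\Delta$ is that of [10, (30)] with $\gamma=\frac12$, the penalty there being read as $h$.

### 2.1 BCD-GL, ISTA-BC and their hybrid (BCD-HYB)

A sub-iteration of BCD-HYB on group $i$ is a step on the space $V_i$ of vectors supported on that group. It is of one of two kinds.

* A *BCD-GL step* takes $H=M_i$, which amounts to exact minimization over the group. If $M_i$ is singular, the analysis in [10] uses $H=M_i+\delta I$ with a fixed $\delta>0$. We do the same, and remove this modification in Section 3.4. In both cases (3) holds automatically.
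* An *ISTA-BC step* takes $H=I/t$, where $t\le t_0$ is reduced by a factor $\beta\in(0,1)$ until (3) holds. Every $t\le1/L$ passes the test, so backtracking from $t_0$ returns $t\ge\min\{t_0,\beta/L\}$.

There are finitely many BCD-GL matrices. Hence there are constants $0<\underline\theta\le\bar\theta$ such that, in every sub-iteration,

$$\underline\theta I\preceq H\preceq\bar\theta I. \tag{4}$$

This is condition (31) of [10]. We use nothing else about the choice of $H$. In particular, we do not assume $H\succeq M_i$.

### 2.2 ISTA with multiple scaling (ISTA-MS)

Suppose that $s_i=\|A_i\|>0$ for all $i$, and let $S=\operatorname{diag}(s_1I,\dots,s_JI)$. Iteration $k$ of ISTA-MS is a step with $V=\mathbb R^m$ and $H=S/\tau_k$, where $\tau_k$ is found by line-search. Every $\tau_k\le s_{\min}/L$ passes the test (3).

## 3 Convergence Analysis

We start with the three-point inequality; compare [4] and [1, Lemma 2.3].

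**Lemma 1** *Every step satisfies, for all $v\in V$,*

$$F(x+d)\le F(x)+\Delta\le F(x+v)+\frac12\|v\|_H^2-\frac12\|d-v\|_H^2. \tag{5}$$

*Proof* The first inequality is (3). The function $Q-\frac12\|\cdot\|_H^2$ is convex, so for $0<s<1$,

$$Q(d)\le Q((1-s)d+sv)\le(1-s)Q(d)+sQ(v)-\frac{s(1-s)}2\|d-v\|_H^2 .$$

Subtract $(1-s)Q(d)$, divide by $s$, and let $s\to0$. This gives $\Delta\le Q(v)-\frac12\|d-v\|_H^2$. Finally, $F(x)+Q(v)\le F(x+v)+\frac12\|v\|_H^2$ by convexity of $g$. □

### 3.1 Convergence Rate of ISTA-MS

This subsection follows Beck and Teboulle [1] and is not needed later.

**Theorem 1** *Let $x^*$ solve (1), and let $\{x^{(k)}\}$ be generated by ISTA-MS with all $\tau_k\ge\tau>0$. Then for $k\ge1$,*

$$F(x^{(k)})-F(x^*)\le\frac{s_{\max}\|x^*-x^{(0)}\|^2}{2\tau k}.$$

*Proof* By (5) with $v=0$, the objective values are non-increasing. By (5) with $v=x^*-x^{(l-1)}$, for $1\le l\le k$,

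$$2\tau\big(F(x^{(k)})-F(x^*)\big)\le2\tau_l\big(F(x^{(l)})-F(x^*)\big)\le\|x^*-x^{(l-1)}\|_S^2-\|x^*-x^{(l)}\|_S^2 .$$

Sum over $l$. □

The lower bound $\tau=s_{\min}/L$ used in [10] gives exactly the constant of [10, Theorem 1]. If backtracking is allowed to undershoot that value by a factor $\beta$, the constant is divided by $\beta$.

### 3.2 Global Convergence of BCD-HYB

An update does not increase $F$ at the point for which it was computed. The next lemma shows that at any other point the increase is at most of second order. Set $c=\max\{\bar\theta,\,L^2/\underline\theta\}$.

**Lemma 2 (Overwriting)** *Let a step on $V_i$ satisfying (4) move $x$ to $x^+$. For any $w\in\mathbb R^m$, let $w^+$ be $w$ with its $i$-th segment replaced by $x_i^+$. Then*

$$F(w^+)\le F(w)+\frac c2\|w-x\|^2 .$$

*Proof* Write $w=x+v+p$ with $v\in V_i$ and $p\perp V_i$, so that $w^+=x+d+p$. Since $h$ is separable and $g$ is quadratic,

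$$F(w^+)-F(w)=F(x+d)-F(x+v)+p^\top A^\top A(d-v).$$

By (5) and (4), the right-hand side is at most

$$\frac{\bar\theta}2\|v\|^2-\frac{\underline\theta}2\|d-v\|^2+L\|p\|\,\|d-v\|\;\le\;\frac{\bar\theta}2\|v\|^2+\frac{L^2}{2\underline\theta}\|p\|^2\;\le\;\frac c2\|w-x\|^2. \qquad\square$$

Let sub-iteration $j\ge1$ move $x^{(j-1)}$ to $x^{(j)}=x^{(j-1)}+d^{(j)}$, with matrix $H^{(j)}$ and model value $\Delta^{(j)}$. A point is *stationary* if all directional derivatives of $F$ there are non-negative. As $F$ is convex, such a point solves (1).

**Theorem 2** *Let $\{x^{(j)}\}$ be generated by BCD-HYB as in Section 2.1, or by any sequence of steps on the spaces $V_i$ satisfying (4).*

1. *The values $F(x^{(j)})$ are non-increasing, and for all $j\ge1$,*

$$-\Delta^{(j)}\ge\frac12\|d^{(j)}\|_{H^{(j)}}^2\ge\frac{\underline\theta}2\|d^{(j)}\|^2,\qquad F(x^{(j)})-F(x^{(j-1)})\le\Delta^{(j)}\le0. \tag{6}$$

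2. *$\Delta^{(j)}\to0$ and $d^{(j)}\to0$ along the whole sequence.*
3. *If the groups are visited cyclically, then (2) holds for all $j\ge0$, and every cluster point of $\{x^{(j)}\}$ is stationary.*

*Proof* Part 1 is (5) with $v=0$, together with (4). Since $F\ge0$, it gives $\sum_j|\Delta^{(j)}|\le F(x^{(0)})$, and part 2 follows.

For part 3, fix $j$ and $z$. Start from $w=z$, and copy into $w$ the segments written in sub-iterations $j+1,\dots,j+J$, one at a time. Each sub-iteration sets one segment of the difference between $w$ and the current iterate to zero, and leaves the other segments unchanged. So the norm of this difference never exceeds $\|z-x^{(j)}\|$, and at the end $w=x^{(j+J)}$. Applying Lemma 2 to each of the $J$ overwrites gives (2).

Let $\bar x$ be a cluster point. By monotonicity and continuity, the whole sequence $F(x^{(j)})$ tends to $F(\bar x)$. Passing to the limit in (2) along a subsequence converging to $\bar x$, we get

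$$F(z)-F(\bar x)\ge-\frac{cJ}2\|z-\bar x\|^2\qquad\text{for all }z .$$

Hence every directional derivative of $F$ at $\bar x$ is non-negative. □

Part 2 contains both items 2 and 4 of [10, Theorem 2], so all four items are proved, with one necessary correction. In [10, (32)] the factor $\underline\theta$ in (6) is printed as $1$. That value is valid whenever $H^{(j)}\succeq I$, as for ISTA-BC steps with $t_0=1$, and (6) then yields it. It can fail for BCD-GL steps. In one variable with $A=\frac12$, $b=1$, $\lambda=\frac14$ and $x=0$, we have $Q(v)=-\frac v2+\frac{v^2}8+\frac{|v|}4$. Thus $d=1$ and $-\Delta=\frac18<\frac12\|d\|^2$.

### 3.3 Convergence Rate of BCD-HYB

A different choice of $z$ in (2), taken from [8], gives a rate. Let $x^*$ solve (1). Since $\lambda\|x\|\le F(x)$ for all $x$, the number $R=\sup_j\|x^{(j)}-x^*\|$ is at most $2F(x^{(0)})/\lambda$. In particular, cluster points exist.

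**Corollary 1** *In the setting of Theorem 2 with the cyclic rule, after $k\ge1$ cycles,*

$$F(x^{(kJ)})-F(x^*)\le\frac{2cJR^2}{k+1}.$$

*Proof* Call the left-hand side $\varepsilon_k$, and let $B=cJR^2$. For $s\in[0,1]$, put $z=(1-s)x^{(kJ)}+sx^*$ in (2). Convexity gives $\varepsilon_{k+1}\le(1-s)\varepsilon_k+Bs^2/2$. The choice $s=1$ gives $\varepsilon_1\le B/2$. If the claim holds for $k$, then $s=2/(k+2)$ gives

$$\varepsilon_{k+1}\le\frac{2B}{k+2}\left(\frac k{k+1}+\frac1{k+2}\right)\le\frac{2B}{k+2}. \qquad\square$$

### 3.4 Singular Groups and Other Orders

The perturbation $\delta I$ is not needed for convergence. Suppose that exact minimization is used on a group with singular $M_i$, and let $P_i$ be the orthogonal projector onto $\ker A_i$. Every exact minimizer satisfies $P_ix_i=0$, since removing a non-zero kernel component preserves $g$ and lowers $h$. From the second visit to the group onward, we therefore have $P_id_i=0$. The same $d$ is then a step for the positive definite matrix $H=M_i+P_i$, with the same values of $\Delta$ and $\|d\|_H$.

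Consequently Theorem 2 applies to a tail of the unperturbed sequence. Under the cyclic rule, both Theorem 2 and Corollary 1 apply with $x^{(J)}$ as the starting point. Lemma 1 allows singular $H$, so (6) also holds at the first visits, except for the inequality involving $\underline\theta$.

The cyclic rule was used only to ensure that every segment is overwritten. If every $T$ consecutive sub-iterations visit all groups, in any order and with repetitions allowed, then part 3 and Corollary 1 hold with $T$ in place of $J$. The proofs are unchanged.

### 3.5 Comparison with Earlier Proofs

Parts 1 and 2 of Theorem 2 have their usual proof, so the simplification concerns part 3. The shortest earlier route that we know is the subgradient argument. Compact forms of it are [7, Lemmas 3.1 and 3.2] and, for box-constrained quadratics, [6, Appendix A]. It writes down an optimality condition for each group, transports these conditions to the end of the cycle, and bounds the resulting error by the lengths of the steps. A second estimate, sufficient decrease, is then needed to show that this error vanishes.

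In Lemma 2 the step $d$ disappears when the square is completed. There is therefore no error to transport and no second estimate to combine with the first. The proof of part 3 does not use part 2, subdifferentials, limits of subproblems, or the passage from blockwise stationarity to full stationarity. We do not claim better constants: the bounds of [12] for block proximal gradient steps depend more mildly on $J$.

## 4 Conclusion

Under the bounds (4), a block update increases the objective by at most a quadratic term when it is applied at a point other than the one for which it was computed. Summing this over one cycle compares the new iterate with every point of the space. For cyclic BCD-HYB, this comparison gives both the stationarity of cluster points and an $O(1/k)$ rate, and it treats exact and line-search steps in the same way.

## References

1. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences **2**(1), 183–202 (2009)
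2. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Mathematical Programming **146**, 459–494 (2014)
3. Chambolle, A., Pock, T.: A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. SMAI Journal of Computational Mathematics **1**, 29–54 (2015)
4. Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM Journal on Optimization **3**(3), 538–543 (1993)
5. Chewi, S.: Lectures on optimization. arXiv:2605.07006
6. Gladin, E., Ibodova, E.: Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240
7. Hong, M., Wang, X., Razaviyayn, M., Luo, Z.-Q.: Iteration complexity analysis of block coordinate descent methods. arXiv:1310.6957
8. Nesterov, Y.: Gradient methods for minimizing composite functions. Mathematical Programming **140**, 125–161 (2013)
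9. Park, J.: A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630
10. Qin, Z., Scheinberg, K., Goldfarb, D.: Efficient block-coordinate descent algorithms for the Group Lasso. Mathematical Programming Computation **5**, 143–169 (2013). Numbering refers to the authors' manuscript
11. Razaviyayn, M., Hong, M., Luo, Z.-Q.: A unified convergence analysis of block successive minimization methods for nonsmooth optimization. SIAM Journal on Optimization **23**(2), 1126–1153 (2013)
12. Sun, R., Hong, M.: Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. arXiv:1512.04680
13. Tseng, P., Yun, S.: A coordinate gradient descent method for nonsmooth separable minimization. Mathematical Programming **117**(1), 387–423 (2009)
14. Xu, J., Zikatanov, L.: The method of alternating projections and the method of subspace corrections in Hilbert space. Journal of the American Mathematical Society **15**(3), 573–597 (2002)
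15. Yu, J., Jin, B.: Norm-equation methods for structured group-penalized regression. arXiv:2611.25668
16. Yuan, M., Lin, Y.: Model selection and estimation in regression with grouped variables. Journal of the Royal Statistical Society: Series B **68**(1), 49–67 (2006)
17. Tight complexity of randomly permuted coordinate descent. Preprint, arXiv:2612.09654
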